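# The Price of Unknown Dynamics in Latent Bandits with Arbitrarily Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandits driven by a hidden Markov model (HMM) can be linearized by using posterior beliefs as features. The regret bound of Nelson et al. [2022] for this approach grows with the number of latent states and assumes that the HMM is known. We determine how far these two restrictions can be removed.

Consider stationary HMMs with $X$ context symbols and any finite number of states, whose latent chain is within $A\varepsilon^j$ of equilibrium after $j$ steps. Rewards are bounded and the number of arms is fixed. Let $D=\log X/\log(1/\varepsilon)$. If the HMM is known, the minimax regret against the belief oracle is $T^{(D+1)/(D+2)+o(1)}$. The rate is the same for an unknown HMM if the one-step minimal mixing rate is at least a constant $\gamma\in(0,1-\varepsilon]$. Without that condition, $D$ doubles: the regret is at most $T^{(2D+1)/(2D+2)+o(1)}$, and our lower bounds approach this exponent as $A$ grows. The hard instances all have the same context distribution. Our algorithms are not computationally efficient.

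## 1 INTRODUCTION

In many sequential decision problems, a small observed signal comes from a very large hidden system:

- A maintenance agent sees an alarm code, while the latent state describes every component of a machine.
- A recommender sees a click type, while the latent state combines many changing interests.

Nelson et al. [2022] treat such problems as linear bandits whose features are beliefs over the $Z$ latent states. With the HMM known, they give a problem-dependent $\sqrt T$ bound. Its leading term carries the factors $Z^{7/2}$ and $\gamma^{-1/2}$, where $\gamma$ is the minimal mixing rate of Boyen and Koller [1998]. They suggest that a bound on the posterior error would extend their analysis to a learned HMM.

We ask what can be guaranteed with no bound on $Z$, and whether learning the HMM then changes the rate. The answer depends on $\gamma$, even among chains that satisfy the same bound on convergence to equilibrium.

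**Contributions.** For stationary models with finite context alphabets, bounded rewards and a fixed number of arms, we find the following minimax exponents of $T$.

| Setting | Exponent | $X=2,\ \varepsilon=1/2$ |
|---|---|---|
| Known HMM, $0\le\gamma\le1-\varepsilon$ (Theorem 1) | $\frac{D+1}{D+2}$ | $2/3$ |
| Unknown HMM, fixed $0<\gamma\le1-\varepsilon$ (Theorem 2) | $\frac{D+1}{D+2}$ | $2/3$ |
| Unknown HMM, $\gamma=0$, supremum over $A$ (Theorem 3) | $\frac{2D+1}{2D+2}$ | $3/4$ |

The results rest on two ingredients. (i) We prove that every such HMM regenerates, jointly with its contexts, from a number of types independent of $Z$ and at essentially the rate $\varepsilon$ (Lemma 1). This needs neither a one-step minorization nor filter stability. (ii) We construct rapidly mixing chains which, conditionally on their contexts, retain a secret for a polynomial number of rounds.

## 2 RELATED WORK

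**Latent Bandits.** The closest later work is Li and Stoltz [2026]. They learn the HMM from contexts and obtain $\tilde O(T^{7/8})$ regret for state-dependent rewards that may also depend on the context. Their finite-alphabet guarantee requires emissions of full column rank, so $Z\le X$. Zhou et al. [2021] obtain $\tilde O(T^{2/3})$ against a reward-informed oracle for identifiable models. To our knowledge, no earlier work determines the regret uniformly in $Z$.

**Short Memory and Filter Stability.** Sharan et al. [2018] and Han et al. [2024] predict HMMs without mixing assumptions, with bounds that depend on $Z$. Like Han et al., we use a mixture over models and bound its log-loss through hidden variables. Finite-window methods rely on the filter forgetting its initial condition [McDonald and Yüksel, 2020, Kara and Yüksel, 2020, Jordan and Kamgarpour, 2026]. Only Theorem 2 uses forgetting, and the forgetting rate does not enter its exponent. That a filter can remember what its chain forgets goes back to Kaijser [1975]. Our second lower bound builds on this phenomenon.

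**Nonparametric Bandits.** The exponent $(d+1)/(d+2)$ is familiar from Lipschitz rewards with $d$-dimensional covariates [Rigollet and Zeevi, 2010]. Our first lower bound embeds their type of hypercube argument in an HMM.

**Regeneration.** We use the splitting technique of Nummelin [1978] and Athreya and Ney [1978]. Lemma 1 quantifies the classical fact that products of weakly compact operators on $L^1$ are compact [Dunford and Pettis, 1940].

## 3 PROBLEM SETTING

We describe the bandit model (Section 3.1), define the minimax problems (Section 3.2), and reduce every model to one of controlled size (Section 3.3).

### 3.1 LATENT BANDITS

The latent state $z_t\in\{1,\dots,Z\}$ follows an ergodic Markov chain with row-stochastic matrix $\Phi$ and equilibrium law $\rho>0$, started from $z_0\sim\rho$. The context $x_t\in\{0,\dots,X-1\}$ is drawn from an emission law $O(\cdot\mid z_t)$. After seeing $x_t$, the learner chooses one of $K$ arms. It receives a reward in $[0,1]$ whose law depends only on $(z_t,a_t)$, with mean $\mu(z_t,a_t)$. Throughout, $X,K\ge2$ are fixed.

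As in Nelson et al. [2022], the oracle knows all parameters and observes the contexts. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\mathbb E\max_a\mathbb E[\mu(z_t,a)\mid x_{1:t}]-\mathbb E\,r_t\Big).$$

### 3.2 MODEL CLASSES

Fix $\varepsilon\in(0,1)$. For $A\ge1$ and $0\le\gamma\le1-\varepsilon$, let $\mathcal M(A,\gamma)$ contain all such HMMs, with any finite $Z$, that satisfy
$$\max_z\mathrm{TV}\big(\Phi^j(z,\cdot),\rho\big)\le A\varepsilon^j\quad\text{for all }j\ge1,\tag{1}$$
$$\min_{z,z'}\sum_v\min\{\Phi(z,v),\Phi(z',v)\}\ge\gamma.\tag{2}$$
The left side of (2) is the minimal mixing rate. When $\gamma=1-\varepsilon$, (2) implies (1), and we recover the mixing condition of Nelson et al. When $\gamma=0$, (2) is vacuous.

The minimax regrets for known and unknown HMMs in this class are
$$\mathcal R^{\rm kn}(T;A,\gamma)=\sup_{\rm HMM}\ \inf_{\rm policy}\ \sup_{\rm rewards}\mathcal R(T),\qquad
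\mathcal R^{\rm un}(T;A,\gamma)=\inf_{\rm policy}\ \sup_{\rm HMM,\ rewards}\mathcal R(T).$$
Policies may use $T$ and the class parameters. Clearly $\mathcal R^{\rm kn}\le\mathcal R^{\rm un}$. We write
$$D=\frac{\log X}{\log(1/\varepsilon)},\qquad\beta(d)=\frac{d+1}{d+2}.$$
Implicit constants never depend on $Z$, and $\tilde O$ hides powers of $\log T$.

### 3.3 REDUCTION TO SHORT RECORDS

Let $M_\ell(z;w,z')=\mathbb P(x_{1:\ell}=w,\ z_\ell=z'\mid z_0=z)$.

**Lemma 1.** *For every $\varepsilon'\in(\varepsilon,1)$ there are integers $\ell$ and $Y$, depending only on $(X,A,\varepsilon,\varepsilon')$, with the following property. Every HMM satisfying (1) admits a map $y$ from states to $\{1,\dots,Y\}$ and probability laws $\nu_1,\dots,\nu_Y$ such that*
$$M_\ell(z;w,z')\ge(1-\theta)\,\nu_{y(z)}(w,z')\quad\text{for all }z,w,z',\qquad\theta:=(\varepsilon')^\ell.$$

*Proof.* Choose $j$ with $b:=A\varepsilon^j<(\varepsilon')^j$, and then $n\ge3$ with $2n^2b^{n-2}\le(\varepsilon')^{nj}$. Put $\ell=nj$ and $\zeta=b^n2^{-n}X^{-\ell}$. Split $M_j=B+S$, where
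$$B(z;w,z')=M_j(z;w,z')\min\{1,\ \rho(z')/\Phi^j(z,z')\}.$$
Both parts are nonnegative, and $B(z;w,z')\le\rho(z')$. By (1), each row of $S$ has total mass at most $b$.

Expand $M_\ell=(B+S)^n$, concatenating the emitted words. The terms with at most two factors $B$ have total row mass at most $n^2b^{n-2}$.

Now fix any other term and an emitted word. There are at most $2^nX^\ell$ such choices. The resulting $Z\times Z$ matrix can be grouped as $E_1E_2E_3F$, where each $E_i$ ends with a factor $B$ and $F$ is substochastic. In particular, $0\le E_i(z,z')\le\rho(z')$.

The row $(E_1E_2)(z,\cdot)/\rho$ is the image of the $[0,1]$-valued function $E_1(z,\cdot)/\rho$ under the integral operator on $L^2(\rho)$ with kernel $E_2(v,v')/\rho(v')\in[0,1]$. This operator has Hilbert–Schmidt norm at most one, so at most $16/\zeta^2$ of its singular values exceed $\zeta/4$. All these rows therefore lie within $\zeta/4$ of a unit ball of dimension at most $16/\zeta^2$.

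Cover that ball by balls of radius $\zeta/4$. This partitions the states into a number of classes bounded in terms of $\zeta$ alone. Since the $L^1(\rho)$ norm is at most the $L^2(\rho)$ norm, states $z,\tilde z$ in one class satisfy
$$\|(E_1E_2)(z,\cdot)-(E_1E_2)(\tilde z,\cdot)\|_1\le\zeta.$$
The third factor turns this into an entrywise bound:
$$|(E_1E_2E_3F)(z,z')-(E_1E_2E_3F)(\tilde z,z')|\le\zeta\,(\rho F)(z').$$
The right side does not depend on $z$ or $\tilde z$, and it sums over $z'$ to at most $\zeta$.

Let $y$ index the common refinement of all these partitions. The entrywise minimum of the rows of $M_\ell$ over one class has mass at least
$$1-n^2b^{n-2}-2^nX^\ell\zeta\ge1-\theta.$$
Normalizing this minimum gives the law $\nu$ of that class. ∎

Fix $\varepsilon'$ and put $D'=\log X/\log(1/\varepsilon')$, so that $X^\ell=\theta^{-D'}$. Divide time into an initial block of length less than $\ell$, followed by blocks of length $\ell$.

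Lemma 1 lets us generate each full block from the preceding state $z$ with an independent coin. With probability $1-\theta$, give the block the *label* $y(z)$ and draw its word and final state from $\nu_{y(z)}$. Otherwise give it label $0$ and draw from $(M_\ell(z;\cdot)-(1-\theta)\nu_{y(z)})/\theta$. This preserves the joint law of contexts and block-end states. The labels are not observed.

Consider a learner that sees all contexts and only its own rewards. It acts only at block ends, at least $k$ blocks apart. It replaces each reward $r$ by a Bernoulli$(r)$ bit.

The *record* is the list of labels, words and action–bit pairs since the start of the latest block with a nonzero label, or since time zero if there is none. A record is *short* if it covers at most $k$ blocks. A *table* assigns to each short record a law for the next label and word, and a law for the reward bit of each arm. A table uses uniform laws at all other records and for the initial block.

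**Lemma 2.** *(a) Given all labels, words, actions and bits so far, the law of the next label and word and the mean reward of each arm are functions of the record. These functions depend only on the instance.*

*(b) At any fixed step, the record is short with probability at least $1-\theta^k$.*

*(c) There is an instance-independent set $\mathcal Q$ of tables with*
$$\log|\mathcal Q|=O(k^2\theta^{-kD'}\log T)$$
*such that every instance has a table $Q^\star\in\mathcal Q$ approximating each true law at each short record to $O(1/T)$, both in total variation and in KL divergence from the true law.*

*Proof.* After a block with nonzero label $y$ and word $w$, the state has conditional law $\nu_y(\cdot\mid w)$, whatever happened earlier. Later Bayes updates use only the record, because actions are conditionally independent of the state given the history. A record that starts at time zero updates $\rho$ in the same way. This proves (a).

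A record that is not short ends with $k$ zero labels, which proves (b).

A short record contains at most one action–bit pair, so there are $O(k^2X^{\ell k})$ short records. Round each law $p$ on $J$ outcomes to $q_i\propto\lfloor Tp_i\rfloor+1$. There are at most $(T+1)^J$ possible results. Since $q_i\ge p_iT/(T+J)$, both distances are at most $J/T$. Here $J\le(Y+1)X^\ell$, which proves (c). ∎

## 4 ALGORITHMS

We use two published tools.

**Exp4** [Auer et al., 2002]. Given $N\ge2$ experts that map context histories to arms, and rewards in $[0,1]$, the expected total reward of Exp4 is within $O(\sqrt{KT\log N})$ of that of every expert. The guarantee holds for each fixed sequence of contexts and reward vectors, so dependence across time is allowed.

**Inverse gap weighting** [Foster and Rakhlin, 2020, Lemma 3]. For each $\hat f\in[0,1]^K$ and $\alpha>0$ there is an explicit law $q$ on the arms such that, for all $f\in[0,1]^K$,
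$$\max_af(a)-\sum_aq(a)f(a)\le\frac{2K}{\alpha}+\frac\alpha4\sum_aq(a)\big(f(a)-\hat f(a)\big)^2.\tag{3}$$

**Algorithm 1 (known HMM).** At round $t$, align the blocks so that one ends at $t$, and let $s_t$ be the record when no earlier actions are included. Run Exp4 with one expert for each $Q\in\mathcal Q$. That expert maximizes the linear score
$$\sum_{s\text{ short}}\mathbb P(s_t=s\mid x_{1:t})\;Q(\text{bit}=1\mid s,a).$$

**Algorithm 2 (unknown HMM, $\gamma>0$).** Fix a window length $L=n\ell$. Each table defines a model of $n$ blocks followed by one decision, with an empty initial block. Its expert plays the arm that is optimal in this model given the last $L$ contexts, and plays arbitrarily when $t<L$. Run Exp4 on these experts.

**Algorithm 3 (unknown HMM, any $\gamma$).** Run $k\ell$ separate learners, one for each residue of $t$ modulo $k\ell$. Each sees all contexts and only its own reward bits, and aligns its block ends with its rounds. Each uses the uniform mixture $\bar Q$ over $\mathcal Q$, with labels summed out, to predict
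$$\hat f_t(a)=\bar Q(\text{bit}=1\mid\text{its history},\ x_{1:t},\ a).$$
It then draws an arm by inverse gap weighting.

## 5 THEORETICAL ANALYSIS

The upper bounds are first proved with $D'$ in place of $D$. Letting $\varepsilon'\downarrow\varepsilon$ then gives the stated exponents.

In the lower bounds, arm 1 pays a bit $o_t$, arm 2 pays $1-o_t$, and any other arm pays zero. We may thus assume that the learner uses only the first two arms and sees every $o_t$. Past rewards can reveal the latent state, so we bound the learner's actual reward, using the following fact.

**Lemma 3.** *Let $|\chi(V)|\le1$ and $\mathbb E\chi(V)=0$. Given $V$, let $o_1,\dots,o_n$ be independent bits with means within $\Delta$ of $1/2$. Then any randomized guess $\hat s(o_{1:n})\in\{\pm1\}$ satisfies $\mathbb E[\hat s\chi(V)]\le3\Delta\sqrt n$.*

*Proof.* Given $V$, the KL divergence of the bits from fair coins is at most $4n\Delta^2$. By Pinsker's inequality, the total variation distance is at most $\Delta\sqrt{2n}$. With fair coins the expectation is zero, and it changes by at most twice this distance. ∎

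### 5.1 KNOWN DYNAMICS

**Theorem 1.** *For $A\ge1$ and $0\le\gamma\le1-\varepsilon$,*
$$\Omega\big(T^{\beta(D)}\big)\le\mathcal R^{\rm kn}(T;A,\gamma)\le T^{\beta(D)+o(1)},$$
*uniformly in $\gamma$.*

*Proof.* **Upper bound.** By Lemma 2(a) and the tower rule, every score of expert $Q^\star$ in Algorithm 1 is within $\mathbb P(s_t\text{ is not short}\mid x_{1:t})+O(1/T)$ of the oracle's score. Hence
$$\mathcal R(T)=O\Big(1+T\theta^k+\sqrt{Tk^2\theta^{-kD'}\log T}\Big).$$
Taking $\theta^k\asymp T^{-1/(D'+2)}$ gives $\tilde O(T^{\beta(D')})$.

**Lower bound.** Let $k\ge1$ be least with $T\varepsilon^{2k}X^{-k}\le1$. We define a depth chain $d_t\in\{0,\dots,k\}$. From $d<k$, it moves to $d+1$ with probability $\varepsilon$ and to $0$ otherwise.

The restriction of this matrix to $\{0,\dots,k-1\}$ has a left Perron probability vector $\pi$, with eigenvalue $1-b$, where $b=\varepsilon\pi(k-1)$. The eigenvector equations give $\pi(0)\ge1-\varepsilon$ and $\pi(d+1)\ge\varepsilon\pi(d)$. Thus $b\ge(1-\varepsilon)\varepsilon^k$.

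From depth $k$, let the next depth have law $(1-b)\pi+b\delta_k$. This is also the law one step after $\pi$, so it is stationary. By induction, given all indicators $\mathbf 1(d_s=k)$ for $s\le t$, the depth $d_t$ either equals $k$ or has law $\pi$. These indicators are therefore i.i.d. Bernoulli$(b)$.

Let the contexts be i.i.d. uniform and independent of the depths, and let $z_t$ be the word formed by the last $d_t$ contexts. Since $d_{t+1}\le d_t+1$, this is an HMM: a nonempty word emits its last letter, and the empty word emits a uniform letter. Every row of $\Phi$ puts mass $1-\varepsilon$ on the empty word, so the model lies in $\mathcal M(1,1-\varepsilon)$.

Put $\Delta=(1-\varepsilon)\varepsilon^k/6$ and draw independent uniform signs $\sigma(w)$ for the words of length $k$. Let $o_t$ have mean $1/2+(\Delta/b)\sigma(z_t)$ at depth $k$, and mean $1/2$ elsewhere. Given the signs and all contexts, the bits are independent with means $1/2+\Delta\sigma(w_t)$, where $w_t=x_{t-k+1:t}$. The oracle earns $1/2+\Delta$ for $t\ge k$ and at least $1/2$ before.

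At round $t$, reveal all contexts and all signs except $\sigma(w_t)$. Only the $n_t$ earlier rounds with $w_s=w_t$ carry information about that sign. Two distinct windows agree with probability $X^{-k}$, even if they overlap, so $\mathbb En_t\le TX^{-k}$. By Lemma 3, the learner earns on average at most
$$\tfrac12+3\Delta^2\sqrt{TX^{-k}}\le\tfrac12+\tfrac\Delta2.$$
Some choice of signs therefore gives regret at least $\Delta(T/2-k)=\Omega(T^{\beta(D)})$. ∎

### 5.2 UNKNOWN DYNAMICS WITH ONE-STEP MIXING

**Theorem 2.** *For fixed $A\ge1$ and $0<\gamma\le1-\varepsilon$,*
$$\mathcal R^{\rm un}(T;A,\gamma)=T^{\beta(D)+o(1)}.$$

*Proof.* The lower bound follows from Theorem 1.

For the upper bound, let $p$ be the law of $z_L$ given $x_{1:L}$, and let $q$ be its law given $(z_0,x_{1:L})$. Appendix A proves that for $L\ge2$,
$$\mathbb E\|q-p\|_1\le\sqrt{8LX(1-\gamma)^{L-1}}.\tag{4}$$
Choose $L=n\ell=O(\log T)$ so that this is at most $1/T$.

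For $t\ge L$, revealing $z_{t-L}$ can only help the oracle, and it makes contexts before the window irrelevant. By stationarity and (4), the best rule based on the last $L$ contexts is thus within $1/T$ of the oracle per round.

Couple the true model and $Q^\star$ step by step over $n$ blocks and one reward bit. By Lemma 2, the values of any window rule in the two models differ by $O(n(\theta^k+1/T))$. Expert $Q^\star$ loses at most twice this amount to the best window rule. Algorithm 2 therefore satisfies
$$\mathcal R(T)=O\Big(L+nT\theta^k+\sqrt{Tk^2\theta^{-kD'}\log T}\Big).$$
Again take $\theta^k\asymp T^{-1/(D'+2)}$. ∎

In particular, under a fixed positive minimal mixing rate, the optimal exponent needs no identifiability and no knowledge of $Z$.

### 5.3 UNKNOWN DYNAMICS WITHOUT ONE-STEP MIXING

**Theorem 3.** *(a) For every $A\ge1$,*
$$\mathcal R^{\rm un}(T;A,0)\le T^{\beta(2D)+o(1)}.$$

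*(b) For every $\eta>0$ there is an $A$ such that, for all large $T$ and all $0\le\gamma\le T^{-1/(D+1)-\eta}$,*
$$\mathcal R^{\rm un}(T;A,\gamma)\ge T^{\beta(2D)-\eta}.$$
*Part (b) holds even if the learner is told the law of the context process.*

*Proof of (a).* Fix one of the learners in Algorithm 3. Let $f_t(a)$ be the true conditional mean of arm $a$ given that learner's history and $x_{1:t}$. By Jensen's inequality, $\mathbb E\max_af_t(a)$ is at least the oracle's value at round $t$.

Let $P$ be the law of the learner's observations and actions. Equip each table with the same action rule, so that action probabilities cancel in likelihood ratios. Including the labels can only increase KL divergence. In the chain rule, each step at a short record contributes $O(1/T)$. Every other step contributes $O(1)$, because the table is uniform there. Lemma 2 then gives $\mathrm{KL}(P\|Q^\star)=O(1+T\theta^k)$.

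Since $\bar Q\ge Q^\star/|\mathcal Q|$, the chain rule and Pinsker's inequality yield
$$2\sum_t\mathbb E\big(f_t(a_t)-\hat f_t(a_t)\big)^2\le\mathrm{KL}(P\|\bar Q)=O\big(k^2\theta^{-kD'}\log T+T\theta^k\big),$$
where the sum is over this learner's rounds.

Take $\theta^k\asymp T^{-1/(D'+1)}$ and sum (3) over all $k\ell$ learners:
$$\mathcal R(T)\le\frac{2KT}{\alpha}+\alpha\,\tilde O\big(T^{D'/(D'+1)}\big).$$
Optimizing $\alpha$ gives $\tilde O(T^{\beta(2D')})$. ∎

*Proof of (b) (Outline).* Appendix B gives the complete proof. The state holds a register to which each context is added modulo $X$. The register mixes in a bounded number of steps, yet an observer of the contexts can track it indefinitely.

Roughly once in $\varepsilon^{-k}$ rounds, the register is overwritten with an unknown function of the last $k$ contexts. A marker in the context stream announces this. The oracle reads off the new value. When $T\varepsilon^k\approx X^k$, the learner has seen few earlier occurrences of the same word. With a reward gap of order $\varepsilon^{k/2}$, it cannot reliably infer the value before the next overwrite. ∎

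**Structure of Theorem 3.** Theorems 1–3 identify the role of the minimal mixing rate. Given (1), it has no effect on the minimax exponent for a known HMM. For an unknown HMM, polynomial dependence on it is unavoidable. By part (b), a bound $\gamma^{-c}T^{\beta(D)+o(1)}$ that holds uniformly in $\gamma$ for every $A$ must have
$$c\ge(D+1)\big(\beta(2D)-\beta(D)\big)=\frac{D}{2D+4}.$$
The hard instances share one context law, so no amount of context-only training, by online EM or otherwise, avoids this cost.

## 6 CONCLUSION & DISCUSSION

With finite contexts and bounded rewards, the number of latent states can be removed from the regret bound, and the price is the exponent $\beta(D)$. Learning the HMM leaves this exponent unchanged under a fixed one-step mixing rate. Under geometric ergodicity alone, it raises the exponent to $\beta(2D)$ in the worst case over $A$.

These are minimax statements whose hard instances grow with $T$, so they are compatible with faster problem-dependent rates. We leave open the exact exponent for each fixed $A$ when $\gamma=0$, the full interpolation as $\gamma$ shrinks with $T$, and efficient algorithms.

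## A PROOF OF EQUATION (4)

Put $\lambda=1-\gamma$ and $s=1/L$. For probability vectors, let
$$H_s(q,p)=1-\sum_zq(z)^{1-s}p(z)^s.$$
This is the $f$-divergence with $f(u)=1-u^{1-s}$. Under (2), applying $\Phi$ to both arguments multiplies any $f$-divergence by at most $\lambda$ [Cohen et al., 1993].

For nonnegative vectors, define
$$\psi(v,v')=\|v\|_1^{1-s}\|v'\|_1^s-\sum_zv(z)^{1-s}v'(z)^s.$$
By homogeneity, $\psi(v\Phi,v'\Phi)\le\lambda\psi(v,v')$. With $O_x=\mathrm{diag}\,O(x\mid\cdot)$, we also have
$$\sum_x\psi(vO_x,v'O_x)\le\psi(v,v'),$$
since Hölder's inequality bounds the first term and the second is preserved.

Start from the pair $(\delta_{z_0},\rho)$, for which $\psi\le1$. Iterate $L$ times and average over $z_0$. Using $\mathbb P(x_{1:L}\mid z_0)\le1$, we obtain
$$\mathbb E\big[\mathbb P(x_{1:L})^sH_s(q,p)\big]\le\lambda^L.$$

The words of probability below $(\lambda/X)^L$ have total probability at most $\lambda^L$. For all other words, $\mathbb P(x_{1:L})^s\ge\lambda/X$. Hölder's inequality gives $1-H_s\le(1-H_{1/2})^{2s}\le1-2sH_{1/2}$. Therefore
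$$\mathbb EH_{1/2}(q,p)\le\lambda^L+\tfrac12LX\lambda^{L-1}\le LX\lambda^{L-1}.$$
Equation (4) follows from $\|q-p\|_1^2\le8H_{1/2}(q,p)$. ∎

## B PROOF OF THEOREM 3(b)

Let $D_h=\log(X2^{-1/h})/\log(1/\varepsilon)$. Choose $h\ge7$ so large that
$$\frac1{D_h+1}<\frac1{D+1}+\eta.\tag{5}$$
Let $k\ge1$ be least with $T\varepsilon^{k(D_h+1)}\le1$.

### B.1 Construction

Define two words of length $h$:
$$m=0^{h-4}1011,\qquad m'=0^{h-4}1101.$$
They have the same letter sum. They also form a non-overlapping code in the style of Gilbert [1960]: no nonempty proper suffix of either is a prefix of either. Indeed, a suffix of length at most $h-4$ ends in $1$, while the prefix of that length is all zeros. A longer proper suffix does not start with $0^{h-4}$.

For $t\in\mathbb Z$, take independent uniform *seeds* $\xi_t\in\mathbb Z_X$ and independent coins with head probability $\varepsilon$. Let $d_t$ be the length of the run of heads ending at $t$, capped at $4h+k+1$. An *overwrite* occurs at $t$ if
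$$d_t=4h+k\quad\text{and}\quad\xi_{t+1:t+h}=m.$$

Form the contexts from the seeds by rewriting each occurrence of $m$ as $m'$, except those that start immediately after an overwrite. The non-overlap property makes this well defined and prevents it from creating new occurrences of $m$. Consequently,
$$x_{t+1:t+h}=m\quad\text{if and only if an overwrite occurs at }t.\tag{6}$$

Given $g:\mathbb Z_X^k\to\mathbb Z_X$, define the register
$$u_t=\begin{cases}g(x_{t-k+1:t})&\text{if an overwrite occurs at }t,\\ u_{t-1}+x_t\pmod X&\text{otherwise.}\end{cases}$$
Overwrites occur infinitely often in the past, so $u_t$ is well defined. The latent state $z_t$ consists of:

- $u_t$, $d_t$ and the seeds $\xi_{t-h+1:t+h}$;
- the overwrite indicators at times $t-h,\dots,t$;
- the last $d_t-4h$ contexts, if $4h<d_t\le4h+k$.

The context $x_t$ is a function of $z_t$. The next state is a function of $z_t$, one fresh coin and one fresh seed. Restricting to states of positive probability gives a finite stationary HMM with matrix $\Phi_g$ and equilibrium law $\rho_g$. Its context law does not depend on $g$.

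### B.2 Mixing

Start from any state $z_0$ and condition on the coins at positive times. Let $s\ge1$ be the time of the first tail. During $[s,s+4h]$ no overwrite occurs and no contexts are stored. Thus $z_{s+4h}$ is determined by the coins, the fresh seeds $\xi_{s+3h+1:s+5h}$, and
$$u_{s+4h}=u_{s+h}+\sum_{t=s+h+1}^{s+4h}x_t.$$

Rewriting preserves letter sums. The displayed sum therefore equals the corresponding sum of seeds, plus corrections from occurrences of $m$ that cross its two ends. Neither these corrections nor $u_{s+h}$ depend on $\xi_{s+3h}$. That seed makes $u_{s+4h}$ uniform given all other seeds.

The conditional law of the state from time $s+4h$ onward is thus the same for every $z_0$. For $j\ge4h$,
$$\mathrm{TV}\big(\Phi_g^j(z_0,\cdot),\rho_g\big)\le\mathbb P(s>j-4h)=\varepsilon^{j-4h}.$$
Hence the chain is ergodic and satisfies (1) with $A=\varepsilon^{-4h}$, independently of $k$ and $g$.

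To obtain (2), switch at each step, with probability $\gamma$, to a fresh independent stationary copy of the process with the same $g$. The new matrix $(1-\gamma)\Phi_g+\gamma\mathbf 1\rho_g$ satisfies (2). Its $j$-step distance from equilibrium is $(1-\gamma)^j$ times the old one, so (1) still holds. The context law still does not depend on $g$.

### B.3 Waiting times and repeated words

In the copy active at round $t$, let $G_t$ be the time since the latest overwrite, and let $W_t$ be the word to which $g$ was then applied.

An overwrite occurs at a given time with probability $p=(1-\varepsilon)\varepsilon^{4h+k}X^{-h}$. Overwrite indicators spaced $5h+k+1$ apart are independent, so
$$\mathbb EG_t\le\tau:=\frac{5h+k+1}{p}=O\big(T^{1/(D_h+1)}\log T\big).$$

Consider a time $v$ with $d_v=4h+k$. Condition on the coins and on all seeds outside $(v-k,v]$. Every earlier time with this depth is less than $v-k-4h$. The conditioning therefore determines all overwrite times and the words used at overwrites before $v$, while the $k$ seeds in the window remain uniform.

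At most $X^{2h}2^{k/h}$ choices of these seeds produce a given context word. To recover them, it suffices to specify the $h$ seeds at each end and which of the at most $k/h$ occurrences of $m'$ were rewritten. Hence the word used at an overwrite equals any given word with conditional probability at most
$$\kappa:=X^{2h}2^{k/h}X^{-k}.$$
By the choice of $k$, we have $T\kappa\le X^{2h}\varepsilon^{-k}=O(\tau)$.

Let $n_t=\#\{1\le s<t:W_s=W_t\}$. At most $G_t$ earlier rounds share round $t$'s overwrite. Every other earlier round uses an earlier overwrite or another copy, and matches with probability at most $\kappa$. Thus
$$\mathbb En_t\le\tau+T\kappa.\tag{7}$$

### B.4 Regret

Draw $g$ uniformly at random. Let $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ elsewhere. Give $o_t$ the mean $1/2+\Delta\chi(u_t)$, where
$$\Delta=\frac1{3X\sqrt{\tau+T\kappa}}.$$

**The learner.** At round $t$, reveal all coins, seeds and switching times, and all values of $g$ except $g(W_t)$. Then $u_t$ is a known shift of this uniform value, and only $n_t$ earlier reward bits depend on it. By Lemma 3 and (7), the learner earns on average at most
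$$\tfrac12+3\Delta^2\sqrt{\tau+T\kappa}=\tfrac12+\Delta/X.$$

**The oracle.** The oracle does at least as well as the following rule. Find the latest complete occurrence of $m$ in $x_{1:t}$, apply $g$ to the preceding $k$ contexts, and add all contexts after those $k$. Play arm 1 if the result is $0$, and arm 2 otherwise. Play arbitrarily if the computation is not possible.

By (6), this rule recovers $u_t$ whenever $h\le G_t\le t-k$ and no switch occurred in the last $G_t+k$ steps. The expected number of rounds in which it fails is therefore at most
$$Thp+(k+\tau)+T\gamma(\tau+k).$$
This is $o(T)$, because $p\to0$, $D_h>0$, and $\gamma\tau\to0$ by (5). Since $\mathbb E|\chi(u_t)|=2/X$, the oracle's average total reward is at least $T/2+\Delta T(2/X-o(1))$.

Subtracting, some $g$ gives
$$\mathcal R(T)\ge\Delta T\Big(\frac1X-o(1)\Big)=\Omega\Big(T^{1-\frac1{2(D_h+1)}}\big/\sqrt{\log T}\Big).$$
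By (5), this exceeds $T^{\beta(2D)-\eta}$ for all large $T$. ∎
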